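\documentclass[12pt]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{korr}[theo]{Corollary}
\newtheorem{remark}[theo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\tZ}{\widetilde{\vk Z}}
\newcommand{\tX}{\widetilde{\vk X}}
\newcommand{\txi}{\widetilde{\xi}}
\newcommand{\E}[1]{\mathbb{E}\{#1\}}
\newcommand{\pk}[1]{\mathbb{P}\{#1\}}
\newcommand{\ind}[1]{\mathbb{I}(#1)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\QED}{\hfill$\Box$\medskip}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\re}{Re}
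\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Homogeneous functions that determine a max-stable process]
{Homogeneous H\"older Functions that Determine a Multivariate Max-Stable Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} Hashorva and Kume proved that if two spectral processes with continuous paths have the same $\alpha$-th moments of all weighted maxima, then they give the same expectation to every non-negative measurable $\alpha$-homogeneous functional. We characterise the H\"older functions that can replace the maximum. Take any family of continuous $\alpha$-homogeneous functions of finitely many variables with a common H\"older exponent, and apply them to the values of the process with arbitrary weights and at arbitrary points. For every $\alpha>0$, the conclusion holds if and only if there is no $r$ such that each member of the family is a sum of functions of at most $r$ variables. The common exponent cannot be dispensed with. In particular, the $\alpha$-th power of a symmetric sequence norm can replace the maximum unless it is a sum of functions of at most $\lfloor\alpha\rfloor$ coordinates. We also characterise the diagonally universal bodies of Molchanov and Nagel among all origin-symmetric convex bodies.
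\end{quote}
{\bf Key Words:} Multivariate max-stable process; homogeneous functional; interaction order; equimeasurability; zonoid equivalence; symmetric norm\\
{\bf AMS Classification:} Primary 60G70; secondary 44A35, 52A21

\section{Introduction}
Fix $\alpha>0$ and positive integers $d,p$, put $\TT=\R^p$, and let $C$ be the space of continuous functions $f:\TT\to[0,\infty)^d$ with the $\sigma$-field generated by the evaluations. A pair $s=(i,t)\in\{1,\ldots,d\}\times\TT$ is called a site, and $f(s)$ stands for $f_i(t)$. By a spectral process we mean a random element $\vk Z$ of $C$ such that
\begin{equation}\label{spec}
\pk{\vk Z\not\equiv0}=1,\qquad \mathbb{E}\Bigl\{\sup_{t\in K}\norm{\vk Z(t)}_\infty^\alpha\Bigr\}<\infty\quad\text{for all compact }K\subset\TT.
\end{equation}
It generates a max-stable process through de Haan's series \cite{deHaan}, $\vk X=\max_{i\ge1}\Gamma_i^{-1/\alpha}\vk Z^{(i)}$. Here the $\Gamma_i$ are the points of a unit rate Poisson process on $(0,\infty)$, independently marked by copies $\vk Z^{(i)}$ of $\vk Z$. For sites $s_j$ and $u_j>0$ we have
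\begin{equation}\label{fidi}
-\ln\pk{u_j\vk X(s_j)\le1,\ 1\le j\le n}=\mathbb{E}\Bigl\{\max_{1\le j\le n}(u_j\vk Z(s_j))^\alpha\Bigr\}.
\end{equation}
Throughout, $\tZ$ is a second spectral process and $\tX$ is its max-stable process.

Let $E_\alpha$ be the class of measurable $H:C\to[0,\infty]$ that are $\alpha$-homogeneous, that is, $H(cf)=c^\alpha H(f)$ for $c>0$. Hashorva and Kume \cite[Prop.~2.1]{HK} showed, under a normalisation of the margins, that if $\vk Z$ and $\tZ$ agree on the right-hand side of \eqref{fidi}, then
\begin{equation}\label{all}
\E{H(\vk Z)}=\E{H(\tZ)},\qquad\forall H\in E_\alpha .
\end{equation}
Their result extends Balkema's Lemma \cite[Lem.~4.1]{HP}.

We ask which property of the maximum is responsible for \eqref{all}. Given a continuous $\alpha$-homogeneous $g:[0,\infty)^n\to\R$, call $\vk Z$ and $\tZ$ \emph{$g$-equivalent} if
\begin{equation}\label{geq}
\E{g(u_1\vk Z(s_1),\ldots,u_n\vk Z(s_n))}=\E{g(u_1\tZ(s_1),\ldots,u_n\tZ(s_n))}
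\end{equation}
for all $u_j\ge0$ and all sites $s_j$. By \eqref{spec} and dominated convergence, it is enough to require this for positive weights and for sites with pairwise distinct time points in $\mathbb{Q}^p$. A family $\FF$ of such functions, in which $n$ may vary, is \emph{determining} if $g$-equivalence for all $g\in\FF$ always implies \eqref{all}. The reverse implication is trivial. When $g=\norm{\cdot}^\alpha$ for a norm, regular variation (see \cite[Ch.~5]{Resnick}) identifies the left-hand side of \eqref{geq} with
\[
\lim_{r\to\infty}r^\alpha\,\pk{\norm{(u_1\vk X(s_1),\ldots,u_n\vk X(s_n))}>r}.
\]
The question is then whether the tail constants of these aggregated values identify the law of $\vk X$.

There is an evident obstruction: a sum of functions of $r$ variables sees only the $r$-variate margins. Theorem~\ref{main} says that for families with a common H\"older exponent there is no other obstruction, whatever the value of $\alpha$. It needs no convexity, monotonicity or symmetry. For the maximum, inclusion--exclusion and differentiation recover the spectral law. For a general $g$ one obtains convolution equations whose kernel need not have a convergent Mellin transform at any point, and most of our work goes into this difficulty.

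Section~2 contains the main theorem and a version for a single function $g$. Section~3 treats zonoid equivalence in a fixed dimension. In Section~4 we classify symmetric norms and give counterexamples among mixed Smith processes. The proofs are in Section~5.

Later versions of \eqref{all} enlarge the state space, the class of functionals or the scaling group, see \cite[Rem.~3.11]{BHS}, \cite[Thm~2.2]{Hshift} and \cite[Prop.~2.5]{Hmulti}. They start from equality of tail measures or from an identity for all homogeneous functionals. The earlier substitutes for the maximum that we know of are of special form. Powers of linear forms are covered by the equimeasurability theorem of Plotkin, Rudin and Hardin \cite{Rudin,Hardin} and its probabilistic counterparts \cite{BDM,BL,WS,MSS}. Koldobsky \cite{Kol} treats $L_q$-norms. The closest work is that of Molchanov and Nagel \cite{MN}, who pose the problem for support functions of convex bodies, with $\alpha=1$, and solve it for a class of generalised zonoids and for $\ell_q$-balls.

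\section{Results}
For $x\in\R^n$ and $I\subset[n]=\{1,\ldots,n\}$, let $x_I$ be $x$ with the coordinates outside $I$ replaced by zero. Write $\one=(1,\ldots,1)$. The \emph{interactions} of a function $g$ on $[0,\infty)^n$ or $\R^n$ are
\begin{equation}\label{mob}
g_J(x)=\sum_{I\subset J}(-1)^{|J\setminus I|}g(x_I),\qquad J\subset[n].
\end{equation}
M\"obius inversion gives $g=\sum_Jg_J$. The function $g_J$ depends only on $x_J$ and vanishes if $x_j=0$ for some $j\in J$. If $g$ is real-valued and $\alpha$-homogeneous, then $g_\emptyset=g(0)=0$. The \emph{order} of $g$ is
\[
\ord(g)=\max\{|J|:g_J\not\equiv0\},\qquad \ord(0)=0.
\]
It is the least $r$ for which $g$ is a sum of functions of at most $r$ variables each.

For $0<\gamma\le\alpha$ let $\GG_\gamma$ consist of the continuous $\alpha$-homogeneous functions $g:[0,\infty)^n\to\R$, $n\ge1$, such that
\begin{equation}\label{hol}
|g(x)-g(x_{[n]\setminus\{j\}})|\le K_g\,x_j^\gamma\norm{x}_\infty^{\alpha-\gamma},\qquad x\in[0,\infty)^n,\ j\in[n].
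\end{equation}
The constant $K_g$ may depend on $g$ in any way. By homogeneity, \eqref{hol} holds if $g$ is $\gamma$-H\"older on $[0,1]^n$. For instance, $\max_jx_j^\alpha$ belongs to $\GG_\alpha$, and the $\alpha$-th power of any norm belongs to $\GG_{\min(1,\alpha)}$.

\begin{theo}\label{main}
Let $0<\gamma\le\alpha$. A non-empty family $\FF\subset\GG_\gamma$ is determining if and only if
\begin{equation}\label{unb}
\sup_{g\in\FF}\ord(g)=\infty .
\end{equation}
More precisely:\\
i) If \eqref{unb} holds and $\vk Z,\tZ$ are $g$-equivalent for all $g\in\FF$, then \eqref{all} holds. In particular $\vk X$ and $\tX$ have the same law.\\
ii) If \eqref{unb} fails, there are $\vk Z,\tZ$ that are $g$-equivalent for all $g\in\FF$, such that $\vk X,\tX$ are stationary, have standard $\alpha$-Fr\'echet margins, and have different laws.
\end{theo}

Part i) rests on the fact that one function of large enough order identifies all margins of a given dimension. Set
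\begin{equation}\label{Nk}
N(k)=k^{\,1+\lfloor144(k-1)(\alpha/\gamma-1)\rfloor},\qquad k\ge1.
\end{equation}

\begin{theo}\label{fin}
Let $g\in\GG_\gamma$ be a function of $n$ variables with $\ord(g)\ge N(k)$. Let $\xi,\txi$ be random vectors in $[0,\infty)^k$ with finite $\alpha$-th moments. Suppose that
\begin{equation}\label{rep}
\E{g(u_1\xi_{\pi(1)},\ldots,u_n\xi_{\pi(n)})}=\E{g(u_1\txi_{\pi(1)},\ldots,u_n\txi_{\pi(n)})}
\end{equation}
for all $u\in[0,\infty)^n$ and all maps $\pi:[n]\to[k]$. Then $\E{G(\xi)}=\E{G(\txi)}$ for every measurable $\alpha$-homogeneous $G:[0,\infty)^k\to[0,\infty)$.
\end{theo}

\begin{remark}\label{rem}
i) For $g(x)=\max_{j\le n}x_j^\alpha$ we have $g_{[n]}(x)=(-1)^{n-1}\min_{j\le n}x_j^\alpha$, so $\ord(g)=n$. For this family Theorem~\ref{main} says that $\vk X$ and $\tX$ have the same law if and only if \eqref{all} holds, which is the result of \cite{HK} quoted above.\\
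ii) For $\gamma=\alpha$ we have $N(k)=k$. This is optimal, since by the proof of Lemma~\ref{smith} i) Theorem~\ref{fin} fails for every $g$ of order less than $k$. We do not claim that \eqref{Nk} is optimal for $\gamma<\alpha$.\\
iii) Theorem~\ref{main} becomes false if $\gamma$ may depend on $g\in\FF$, see Lemma~\ref{smith} ii).
\end{remark}

{\bf Example 1}: Let $g(x)$ be the $r$-th largest of $x_1^\alpha,\ldots,x_n^\alpha$. Then $g\in\GG_\alpha$ and
\[
g_{[n]}(\one)=\sum_{j=r}^n(-1)^{n-j}\binom nj=(-1)^{n-r}\binom{n-1}{r-1}\ne0 .
\]
Hence any one order statistic of $n$ weighted values identifies the $n$-variate margins of $\vk X$. Any sequence of order statistics with unbounded sample sizes is determining.
\medskip

Write $B^hf(t)=f(t-h)$. The stationarity criteria of \cite[Sec.~2]{HK} involve all homogeneous functionals of a given degree. These can be replaced by any family as above.

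\begin{korr}\label{stat}
Let $\FF\subset\GG_\gamma$ satisfy \eqref{unb}. Then $\vk X$ is stationary if and only if $\vk Z$ and $B^h\vk Z$ are $g$-equivalent for all $g\in\FF$ and $h\in\TT$.
\end{korr}

\section{Zonoid and max-zonoid equivalence}
In this section $\alpha=1$, and products of vectors are componentwise. Integrable random vectors $\xi,\txi$ in $\R^n$ are zonoid equivalent if $\E{|u\cdot\xi|}=\E{|u\cdot\txi|}$ for all $u\in\R^n$. By \cite[Thm~2]{MSS}, this holds if and only if they give the same expectation to all even measurable $1$-homogeneous $G:\R^n\to[0,\infty)$. Non-negative vectors are max-zonoid equivalent if $\E{\max_ju_j\xi_j}=\E{\max_ju_j\txi_j}$ for all $u\in[0,\infty)^n$. We ask when these equivalences follow from
\begin{equation}\label{diag}
\E{g(u\xi)}=\E{g(u\txi)}\quad\text{for all }u .
\end{equation}
Unlike in \eqref{rep}, coordinates may now be neither repeated nor permuted. Let $\mathcal E$ contain exactly one vector of each pair $\pm\varepsilon$, where $\varepsilon\in\{-1,0,1\}^n\setminus\{0\}$.

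\begin{theo}\label{zon}
i) Let $g:\R^n\to\R$ be even, Lipschitz and $1$-homogeneous. Then \eqref{diag}, with $u\in\R^n$, implies zonoid equivalence for all integrable $\xi,\txi$ if and only if the $(3^n-1)/2$ functions $x\mapsto g(\varepsilon x)$, $\varepsilon\in\mathcal E$, are linearly independent.\\
ii) Let $g:[0,\infty)^n\to\R$ be Lipschitz and $1$-homogeneous. Then \eqref{diag}, with $u\in[0,\infty)^n$, implies max-zonoid equivalence for all non-negative integrable $\xi,\txi$ if and only if the $2^n-1$ functions $x\mapsto g(x_I)$, $\emptyset\ne I\subset[n]$, are linearly independent.
\end{theo}

An origin-symmetric convex body $K$ is \emph{diagonally universal} if the support functions of the bodies $uK$, $u\in\R^n$, span a dense subspace of the even continuous functions on the sphere. By \cite[Thm~2.1, Prop.~2.2]{MN}, this is equivalent to \eqref{diag} implying zonoid equivalence when $g$ is the support function of $K$. In \cite[Thm~3.6]{MN} such bodies are characterised among the generalised zonoids whose support sets in the coordinate directions are singletons. Both restrictions can now be removed.

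\begin{korr}\label{body}
An origin-symmetric convex body $K\subset\R^n$ is diagonally universal if and only if the support functions of $\varepsilon K$, $\varepsilon\in\mathcal E$, are linearly independent. These bodies form an open dense subset of the origin-symmetric convex bodies in the Hausdorff metric.
\end{korr}

\section{Symmetric norms and Smith processes}
\subsection{Symmetric norms}
Let $\norm{\cdot}$ be a norm on the finitely supported real sequences that is invariant under permutations and sign changes. Let $g^{(n)}$ be the restriction of $\norm{\cdot}^\alpha$ to $[0,\infty)^n$. We call the norm \emph{$\alpha$-determining} if $\{g^{(n)}:n\ge1\}$ is determining.

\begin{korr}\label{sym}
For every $\alpha>0$, a symmetric norm fails to be $\alpha$-determining if and only if each $g^{(n)}$ is a sum of functions of at most $\lfloor\alpha\rfloor$ coordinates. In that case $a(n)=g^{(n)}(\one)$, with $a(0)=0$, is a polynomial in $n\ge0$. For $\alpha<1$ all symmetric norms are $\alpha$-determining. For $1\le\alpha<2$ the only exceptions are the multiples of the $\ell_\alpha$-norm.
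\end{korr}

{\bf Example 2}: For the $\ell_q$-norm, $q<\infty$, we have $a(n)=n^{\alpha/q}$. With the multinomial theorem this shows that the exceptional exponents are $q,2q,3q,\ldots$, as in the equimeasurability theory for $L_q$-norms \cite{Kol}. The sum of the $r$ largest absolute values has $a(n)=\min(n,r)^\alpha$. The norm $\norm{\cdot}_1+\norm{\cdot}_\infty$ has $a(n)=(n+1)^\alpha$ for $n\ge1$, while $a(0)=0$. Neither sequence is a polynomial, so both norms are $\alpha$-determining for every $\alpha>0$.

\subsection{Smith processes}
Let $\psi\ge0$ be continuous on $\TT$, vanish outside the Euclidean unit ball, and satisfy $\int\psi^\alpha(t)dt=1$. Put $v=(3,0,\ldots,0)\in\TT$. For $a\in[0,\infty)^m$ let $\vk L_a\in C$ have all $d$ components equal to $\sum_{j=1}^ma_j\psi(t-jv)$. Take a random vector $A$ in $[0,\infty)^m\setminus\{0\}$ with finite $\alpha$-th moments, and an independent $W$ with positive density $q$ on $\TT$. Then $\vk Z_A=q(W)^{-1/\alpha}B^W\vk L_A$ is a spectral process, and
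\begin{equation}\label{mix}
\E{H(\vk Z_A)}=\int_\TT\E{H(B^w\vk L_A)}\,dw,\qquad H\in E_\alpha .
\end{equation}
The mixed Smith process $\vk X_A$ that it generates is therefore stationary, and $\E{\vk Z_A(s)^\alpha}=\sum_j\E{A_j^\alpha}$ at every site.

\begin{lem}\label{smith}
i) For each $m\ge2$ there are $A,\widetilde A$ such that $\vk Z_A,\vk Z_{\widetilde A}$ are $g$-equivalent for every continuous $\alpha$-homogeneous $g$ with $\ord(g)<m$, whereas $\vk X_A,\vk X_{\widetilde A}$ have standard $\alpha$-Fr\'echet margins and differ in an $m$-variate margin.\\
ii) There are functions $g^{(n)}\in\GG_{\alpha/n}$ of order $n$, $n\ge2$, and $A,\widetilde A$, such that $\vk Z_A,\vk Z_{\widetilde A}$ are $g^{(n)}$-equivalent for all $n\ge2$, whereas $\vk X_A,\vk X_{\widetilde A}$ have different laws.
\end{lem}

\section{Proofs}
We begin with three lemmas on convolution equations. The first is the classical transform argument behind equimeasurability theorems, compare \cite{Rudin} and \cite[Sec.~3]{MN}. It requires the kernel to have a convergent Laplace transform. The other two remove this requirement.

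Fix $0<\gamma\le\alpha$ and an integer $l\ge1$, and put
\[
\eta=\frac{\gamma}{2l},\qquad\delta=\frac{\eta}{36}.
\]
For $z\in\R^l$ write $z^+=\max(0,z_1,\ldots,z_l)$, $z^-=(-z)^+$ and $|z|=\sum_j|z_j|$. For real $t$ write $t_+=\max(t,0)$ and $t_-=(-t)_+$. Let $\MM_l$ be the set of signed measures $\mu$ on $\R^l$ with $\int e^{\alpha z^+}|\mu|(dz)<\infty$. Whenever the integrals converge absolutely, set
\[
(\mu G)(x)=\int G(x+z)\mu(dz),\qquad \widehat G(\zeta)=\int G(z)e^{-\zeta\cdot z}dz,\qquad M(\zeta)=\int e^{\zeta\cdot z}\mu(dz),
\]
where $\zeta\in\mathbb C^l$. By Fubini's theorem $\widehat{\mu G}=M\widehat G$. Since $\gamma z^-\ge2\eta\sum_j(z_j)_-$, we have
\begin{equation}\label{tube}
-\gamma z^--\sigma\cdot z\le-\eta|z|/2,\qquad \sigma\cdot z\le\alpha z^+,\qquad\text{for }\sigma\in[\eta/2,3\eta/2]^l .
\end{equation}
In particular, $M$ is bounded and analytic on the tube $U=\{\zeta:\re\zeta\in(\eta/2,3\eta/2)^l\}$.

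\begin{lem}\label{L1}
Let $\mu\in\MM_l$, and let $G$ be continuous with $|G(z)|\le Ke^{-\gamma z^-+\eta z^+/4}$. If $\mu G=0$, then $\mu=0$ or $G=0$.
\end{lem}

\textsc{Proof of Lemma} \ref{L1}. By \eqref{tube}, $\widehat G$ is analytic on $U$. As $U$ is connected and $M\widehat G=0$ there, one factor vanishes on $U$. The uniqueness theorem for Fourier transforms completes the proof. \QED

Let $\varphi$ be the standard Gaussian density on $\R^l$. For $\theta\in\R^l$ let $\kappa_\theta$ be the convolution of $\varphi(z)dz$ with $e^{\mathrm i\theta\cdot z}\mu(dz)$. This complex measure has a density, $\int e^{\alpha z^+}|\kappa_\theta|(dz)$ is bounded in $\theta$, and
\[
\int e^{\zeta\cdot z}\kappa_\theta(dz)=e^{\zeta\cdot\zeta/2}M(\zeta+\mathrm i\theta),\qquad\zeta\in U.
\]

\begin{lem}\label{L2}
Let $\mu\in\MM_l$ and $R\ge0$. Let $G$ be measurable with $\mu G=0$ and
\[
|G(z)|\le\exp\bigl(-\gamma z^-+\alpha(z^+-R)_+\bigr).
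\]
Then $|\int G\,d\kappa_\theta|\le ce^{-\delta R}$ whenever $\norm{\theta}_\infty\le\eta/8$, where $c$ depends only on $\mu,l,\alpha,\gamma$.
\end{lem}

\textsc{Proof of Lemma} \ref{L2}. The constant $c$ may change from line to line. Put $G_1=G\,\ind{z^+\le R}$ and $G_2=G-G_1$, so that
\[
|G_1(z)|\le e^{-\gamma z^-},\qquad|G_2(z)|\le e^{-\alpha R+\alpha z^+}.
\]
Let $V=\mu G_1=-\mu G_2$. The second expression gives $|V(x)|\le ce^{-\alpha R+\alpha|x|}$. The first, with \eqref{tube}, gives $\int|V(x)|e^{-\sigma\cdot x}dx\le c$ for $\sigma\in[\eta/2,3\eta/2]^l$. Summing this bound over the points $\sigma+\eta\varepsilon/4$, $\varepsilon\in\{-1,1\}^l$, we get
\[
\int|V(x)|e^{-\sigma\cdot x+\eta|x|/4}dx\le c,\qquad\sigma\in[3\eta/4,5\eta/4]^l .
\]
Split the integral defining $\widehat V$ at $|x|=R/3$. Since $\eta\le\alpha/2$, for $\re\zeta\in[3\eta/4,5\eta/4]^l$ we obtain
\begin{equation}\label{prod}
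|M(\zeta)\widehat{G_1}(\zeta)|=|\widehat V(\zeta)|\le cR^le^{-\alpha R+(\alpha+5\eta/4)R/3}+ce^{-\eta R/12}\le ce^{-\eta R/12}.
\end{equation}

There is no uniform lower bound for $|M|$, so we cannot divide by it. Instead we separate the arguments of the two factors. Fix $\zeta=\eta\one+\mathrm i\omega$ with $\omega\in\R^l$. Let $c_0\ge1$ be a bound for $|M|$ and $|\widehat{G_1}|$ on $U$; by \eqref{tube} it can be chosen independently of $G$ and $R$. The functions
\[
a(w)=M(\zeta+\mathrm iw\theta)/c_0,\qquad b(w)=\widehat{G_1}(\zeta+\mathrm iw\theta)/c_0
\]
are analytic near the disc $\{w\in\mathbb C:|w|\le2\}$, and \eqref{prod} applies at $\zeta+\mathrm iw\theta$ on this disc. Both $\ln|a|$ and $\ln|b|$ are non-positive, and each is subharmonic or identically $-\infty$. The Poisson kernel of the disc, relative to normalised arc length, is at least $1/3$ at the points $0$ and $1$. Hence
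\[
\ln|a(1)|+\ln|b(0)|\le\frac13\int_0^{2\pi}\ln|a(2e^{\mathrm it})b(2e^{\mathrm it})|\frac{dt}{2\pi}\le c-\frac{\eta R}{36}.
\]
Thus $|M(\zeta+\mathrm i\theta)\widehat{G_1}(\zeta)|\le ce^{-\delta R}$, uniformly in $\omega$.

The function $x\mapsto e^{-\eta\one\cdot x}(\kappa_\theta G_1)(x)$ is continuous and integrable. Its Fourier transform at $\omega$ is $e^{\zeta\cdot\zeta/2}M(\zeta+\mathrm i\theta)\widehat{G_1}(\zeta)$, whose modulus is at most $ce^{-\delta R}e^{-\omega\cdot\omega/2}$. Fourier inversion at $x=0$ gives $|\int G_1d\kappa_\theta|\le ce^{-\delta R}$. Finally $|\int G_2d\kappa_\theta|\le ce^{-\alpha R}$. \QED

\begin{lem}\label{L3}
Let $\mu\in\MM_l\setminus\{0\}$, and let $J$ be a finite set with $|J|\ge N(l+1)$. Suppose that a continuous $F:\R^J\to\mathbb C$ satisfies, for all $y\in\R^J$:\\
(a) $F(y+t\one)=e^{\alpha t}F(y)$ for all $t\in\R$;\\
(b) $|F(y)|\le K\exp(\gamma\min y+(\alpha-\gamma)\max y)$, with $K$ independent of $y$;\\
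(c) $\int F(y+\sum_{j=1}^lz_j\one_{I_j})\mu(dz)=0$ whenever $I_0,I_1,\ldots,I_l\subset J$ are non-empty and disjoint.\\
Then $F=0$.
\end{lem}

We choose a non-zero solution whose decay is nearly the best possible, and then improve it. This follows the pattern of McCoy's minimal degree argument for zero divisors in polynomial rings \cite{McCoy}, with Lemma~\ref{L2} taking the place of the reduction of the degree.
\medskip

\textsc{Proof of Lemma} \ref{L3}. Let $\mathcal N$ be the set of non-zero continuous functions satisfying (a)--(c), and suppose that it is not empty.

\emph{Step 1: an almost extremal solution.} For $\emptyset\ne I\subset J$ and $\rho\in[\gamma,\alpha]$ put
\[
w_{I,\rho}(y)=\rho\max_{i\in I}y_i+(\alpha-\rho)\max_{i\in J}y_i ,
\]
which is non-increasing in $\rho$. Condition (b) says exactly that $Fe^{-w_{I,\gamma}}$ is bounded for every $I$. For $F$ satisfying (b) we can therefore define
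\[
\rho_F(I)=\sup\{\rho\in[\gamma,\alpha]:Fe^{-w_{I,\rho}}\text{ is bounded}\},\qquad S(F)=\sum_{\emptyset\ne I\subset J}\rho_F(I).
\]
As $S$ is bounded, we may fix $F\in\mathcal N$ with
\begin{equation}\label{ext}
S(F)>\sup_{\mathcal N}S-\delta/2 .
\end{equation}

\emph{Step 2: choice of the blocks.} We have $N(l+1)=(l+1)^r$ with $r=1+\lfloor2(\alpha-\gamma)/\delta\rfloor$. Start with a set $I\subset J$ of size $(l+1)^r$ and split it into $l+1$ parts of equal size. If some part $I'$ has $\rho_F(I')\le\rho_F(I)-\delta/2$, replace $I$ by $I'$ and repeat. Since $r\delta/2>\alpha-\gamma$, fewer than $r$ replacements occur. We thus reach a set $I$ with a partition into non-empty sets $I_0,\ldots,I_l$ such that $\rho_F(I_j)>\rho_F(I)-\delta/2$ for all $j$. With
\[
\rho=\max(\gamma,\rho_F(I)-\delta/2)
\]
there is then a constant $K$ such that $|F|\le K\exp(\min_{0\le j\le l}w_{I_j,\rho})$.

For $z\in\R^l$ put $z^\sharp=\sum_{j=1}^lz_j\one_{I_j}$ and $G_y(z)=F(y+z^\sharp)$. By (c), $\mu G_y=0$. Let $\max y=0$, and put $R=-\max_{i\in I}y_i\ge0$ and $z_0=0$. The coordinates of $y+z^\sharp$ in $I_j$ are at most $z_j-R$, and all its coordinates are at most $(z^+-R)_+$. As $\min_{0\le j\le l}z_j=-z^-$ and $\rho\ge\gamma$, we get
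\begin{equation}\label{Gy}
|G_y(z)|\le Ke^{-\rho R}\exp\bigl(-\gamma z^-+(\alpha-\rho)(z^+-R)_+\bigr).
\end{equation}
If $\alpha-\rho\le\eta/4$, Lemma~\ref{L1} gives $G_y=0$ for all these $y$, and then $F=0$ by (a). Consequently $\alpha-\rho>\eta/4$, and in particular $\rho+\delta\le\alpha$.

\emph{Step 3: improving the decay.} For $\norm{\theta}_\infty\le\eta/8$ define
\[
F_\theta(y)=\int F(y+z^\sharp)\kappa_\theta(dz).
\]
Every weight $w=w_{I',\rho'}$ satisfies $w(y+z^\sharp)\le w(y)+\alpha z^+$. Hence $F_\theta$ is continuous, satisfies (a) and (b), and has $\rho_{F_\theta}(I')\ge\rho_F(I')$ for all $I'$. By Fubini's theorem it satisfies (c) for every choice of blocks. If $\max y=0$, then \eqref{Gy} and Lemma~\ref{L2} give
\[
|F_\theta(y)|\le cKe^{-(\rho+\delta)R}=cKe^{w_{I,\rho+\delta}(y)}.
\]
By (a), the bound $|F_\theta|\le cKe^{w_{I,\rho+\delta}}$ holds on all of $\R^J$. Therefore $\rho_{F_\theta}(I)\ge\rho+\delta\ge\rho_F(I)+\delta/2$, and $S(F_\theta)\ge S(F)+\delta/2$. By \eqref{ext}, $F_\theta\notin\mathcal N$. Thus $F_\theta=0$ whenever $\norm{\theta}_\infty\le\eta/8$.

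\emph{Step 4: conclusion.} Put $P_y(z)=\int G_y(z+x)\varphi(x)dx$. By \eqref{Gy} and (a), for each fixed $y$ the function $G_y$ is bounded by a multiple of $\exp(\alpha z^+-\gamma(z^++z^-))$. So is $P_y$, because this exponent is Lipschitz. Since $z^++z^-\ge\norm{z}_\infty$, the complex measure $P_y(z)\mu(dz)$ has an exponential moment. Its Fourier transform is thus real analytic, and near the origin it equals $F_\theta(y)=0$. Hence this measure is zero, and the continuous function $P_y$ vanishes on the support of $\mu$.

Fix $z^*$ in this support. For all $y$ and $x$ we have $P_y(x)=P_{y+(x-z^*)^\sharp}(z^*)=0$, that is,
\[
e^{-x\cdot x/2}\int G_y(z)\varphi(z)e^{x\cdot z}dz=0 .
\]
Uniqueness of the Laplace transform gives $G_y=0$ for all $y$. So $F=0$, a contradiction. \QED

\textsc{Proof of Theorem} \ref{fin}. For measurable $\alpha$-homogeneous $G$ bounded in modulus by a multiple of $\norm{x}_\infty^\alpha$, put $\Lambda(G)=\E{G(\xi)}-\E{G(\txi)}$. It suffices to show that $\Lambda=0$. The general case then follows by monotone convergence applied to $\min(G,m\norm{x}_\infty^\alpha)$, $m\to\infty$.

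Choose $J$ with $|J|\ge N(k)$ and $g_J\not\equiv0$. Zero weights are allowed in \eqref{rep}, so \eqref{rep} also holds for $g_J$. Pair $I$ with $I\cup\{j\}$ in \eqref{mob}, where $j\in J$ minimises $x_j$. Then \eqref{hol} gives
\begin{equation}\label{gJ}
|g_J(x)|\le2^{|J|}K_g\bigl(\min_{j\in J}x_j\bigr)^\gamma\bigl(\max_{j\in J}x_j\bigr)^{\alpha-\gamma}.
\end{equation}
Thus $F(y)=g_J((e^{y_j})_{j\in J})$ is continuous, is not identically zero, and satisfies (a) and (b) of Lemma~\ref{L3}.

Let $B=\{b_0,\ldots,b_l\}\subset[k]$ have $l+1\ge1$ elements, and let $D_B=\{x:x_b>0\text{ for all }b\in B\}$. For $x\in D_B$ put $z(x)=(\ln(x_{b_j}/x_{b_0}))_{1\le j\le l}$. Define
\[
\mu(D)=\Lambda\bigl(x_{b_0}^\alpha\ind{x\in D_B,\ z(x)\in D}\bigr),\qquad D\subset\R^l\text{ Borel}.
\]
For $l=0$, $\mu$ is the number $\Lambda(x_{b_0}^\alpha)$. Taking $\pi\equiv b_0$ gives $F(y)\mu=0$ for all $y$, so $\mu=0$. For $l\ge1$ we have $\mu\in\MM_l$, because $x_{b_0}^\alpha e^{\alpha z(x)^+}\le\norm{x}_\infty^\alpha$. Given disjoint non-empty $I_0,\ldots,I_l\subset J$, let $\pi=b_j$ on $I_j$ for $j\ge1$ and $\pi=b_0$ elsewhere. With $u_i=e^{y_i}$ for $i\in J$,
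\[
g_J(u_1x_{\pi(1)},\ldots,u_nx_{\pi(n)})=x_{b_0}^\alpha\,\ind{x\in D_B}\,F\Bigl(y+\sum_{j=1}^lz_j(x)\one_{I_j}\Bigr).
\]
So \eqref{rep} yields (c). Since $N(l+1)\le N(k)$ and $F\ne0$, Lemma~\ref{L3} forces $\mu=0$.

For $G$ as above, the interaction $G_B$ is $\alpha$-homogeneous, depends only on $x_{b_0},\ldots,x_{b_l}$, and vanishes outside $D_B$. Listing its arguments in this order, we have
\[
\Lambda(G_B)=\int G_B(1,e^{z_1},\ldots,e^{z_l})\mu(dz)=0 .
\]
Summing over the non-empty sets $B$ gives $\Lambda(G)=0$. \QED

\textsc{Proof of Theorem} \ref{main}. $i)$ Enumerate $\{1,\ldots,d\}\times\mathbb Q^p$ as $s_1,s_2,\ldots$. By \eqref{unb}, for every $k$ Theorem~\ref{fin} applies to $(\vk Z(s_j))_{j\le k}$ and $(\tZ(s_j))_{j\le k}$. Hence the finite measure
\[
Q_j(D)=\E{\vk Z(s_j)^\alpha\ind{\vk Z(s_j)>0,\ \vk Z/\vk Z(s_j)\in D}}
\]
agrees with its analogue for $\tZ$ on all cylinder sets based on finitely many of the $s_i$. These sets form a $\pi$-system that contains $C$ and generates its $\sigma$-field, so the two measures are equal. The cones
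\[
C_j=\{f\in C:f(s_i)=0\text{ for }i<j,\ f(s_j)>0\}
\]
partition $C\setminus\{0\}$. For $H\in E_\alpha$ we obtain from \eqref{spec}
\[
\E{H(\vk Z)}=\sum_{j\ge1}\int_{C_j}H\,dQ_j=\E{H(\tZ)}.
\]
The laws of $\vk X$ and $\tX$ agree by \eqref{fidi}.

$ii)$ Apply Lemma~\ref{smith} i) with $m\ge2$ larger than $\sup_{g\in\FF}\ord(g)$. \QED

\textsc{Proof of Corollary} \ref{stat}. The process $B^h\vk X$ is generated by $B^h\vk Z$. By Remark~\ref{rem} i), it has the law of $\vk X$ if and only if \eqref{all} holds for $\tZ=B^h\vk Z$. By Theorem~\ref{main}, the latter is equivalent to $g$-equivalence for all $g\in\FF$. \QED

\textsc{Proof of Theorem} \ref{zon}. $i)$ Suppose that $\sum_{\varepsilon\in\mathcal E}c_\varepsilon g(\varepsilon x)=0$ for all $x$, with some $c_{\varepsilon_0}\ne0$. Let $\varepsilon$ be uniform on $\mathcal E$, and put $\xi=(c_\varepsilon)_+\varepsilon$ and $\txi=(c_\varepsilon)_-\varepsilon$. Then \eqref{diag} holds. Distinct elements of $\mathcal E$ span distinct lines, so the even function $\norm{x}_\infty\ind{x\in\R\varepsilon_0}$ has different expectations at $\xi$ and $\txi$. By \cite[Thm~2]{MSS} the vectors are not zonoid equivalent.

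Conversely, assume linear independence and \eqref{diag}, and define $\Lambda$ as in the proof of Theorem~\ref{fin}. We separate supports and sign characters, as in \cite[Lem.~3.7]{MN}. For $A\subset J\subset[n]$ with $J\ne\emptyset$, and an even $1$-homogeneous $G$, put
\[
\chi_A(x)=\prod_{j\in A}\sgn x_j,\qquad G_{J,A}(x)=2^{-|J|}\sum_{\varepsilon\in\{-1,1\}^J}\chi_A(\varepsilon)G_J(\varepsilon x),
\]
where $\varepsilon$ is extended by zero outside $J$. Then $G=\sum_{J,A}G_{J,A}$ and
\[
G_{J,A}(x)=\chi_A(x)G_{J,A}(|x_1|,\ldots,|x_n|).
\]
Since $G$ is even, $G_{J,A}=0$ when $|A|$ is odd.

Let $|A|$ be even and $J=\{b_0,\ldots,b_l\}$. The function $g_{J,A}$ is a linear combination of the functions $g(\varepsilon\,\cdot)$, $\varepsilon\in\mathcal E$, in which $g(\one_J\,\cdot)$ has coefficient $2^{1-|J|}$. Hence it is non-zero and satisfies \eqref{diag}. So $Q(z)=g_{J,A}(1,e^{z_1},\ldots,e^{z_l})$ is continuous and non-zero. The pairing used for \eqref{gJ} gives $|Q(z)|\le Ke^{-z^-}$. Define
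\[
\mu(D)=\Lambda\Bigl(\chi_A(x)|x_{b_0}|\,\mathbb I\bigl(x_b\ne0\text{ for all }b\in J,\ (\ln|x_{b_j}/x_{b_0}|)_{1\le j\le l}\in D\bigr)\Bigr).
\]
Equation \eqref{diag} for $g_{J,A}$, with positive weights and $u_{b_0}=1$, reads $\mu Q=0$. It follows that $\mu=0$. This is immediate for $l=0$, and for $l\ge1$ it is Lemma~\ref{L1} with $\alpha=\gamma=1$. Thus, for $G(x)=|u\cdot x|$,
\[
\Lambda(G_{J,A})=\int G_{J,A}(1,e^{z_1},\ldots,e^{z_l})\mu(dz)=0 .
\]
Summing over $J$ and $A$ proves zonoid equivalence.

$ii)$ For necessity, use the same construction with $\{0,1\}^n\setminus\{0\}$ in place of $\mathcal E$. The resulting vectors are not max-zonoid equivalent, by Theorem~\ref{fin} for the maximum of $n$ variables. For sufficiency, linear independence gives $g_J\not\equiv0$ for all $J\ne\emptyset$. Repeat the last paragraph with $g_J,G_J$ in place of $g_{J,A},G_{J,A}$, without the factor $\chi_A$, and with $G(x)=\max_ju_jx_j$. \QED

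\textsc{Proof of Corollary} \ref{body}. If $g$ is the support function of $K$, then $g(\varepsilon\,\cdot)$ is that of $\varepsilon K$. So the first claim is Theorem~\ref{zon} i). The Gram determinant $\Delta(K)$ of these functions in $L^2$ of the sphere is continuous in $K$, which gives openness. The segment $K_0=[-\one,\one]$ has support function $|\sum_jx_j|$, for which \eqref{diag} is zonoid equivalence itself. Hence $\Delta(K_0)\ne0$. For $t\ge0$, $\Delta(K+tK_0)$ is a polynomial in $t$ with leading coefficient $\Delta(K_0)$. It is therefore non-zero for all small $t>0$, which gives density. \QED

\textsc{Proof of Corollary} \ref{sym}. All $g^{(n)}$ belong to $\GG_{\min(1,\alpha)}$. By Theorem~\ref{main}, the first claim follows once we show that $r=\sup_n\ord(g^{(n)})<\infty$ implies $r\le\alpha$. By symmetry there is $x\in(0,\infty)^r$ with $g^{(r)}_{[r]}(x)\ne0$. For non-negative integers $m_1,\ldots,m_r$, let $P(m)$ be the $\alpha$-th power of the norm of the sequence containing $m_i$ copies of $x_i$, $i\le r$. Expanding into interactions and using symmetry, we get
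\[
P(m)=\sum_{\nu_1+\cdots+\nu_r\le r}c_\nu\prod_{i=1}^r\binom{m_i}{\nu_i},\qquad c_{(1,\ldots,1)}=g^{(r)}_{[r]}(x)\ne0 .
\]
So $P$ is a polynomial of total degree $r$. Its homogeneous part of degree $r$ is non-zero at some positive integer vector $m$, and then $P(tm)$ grows like $t^r$ along the integers $t$. The triangle inequality gives $P(tm)=O(t^\alpha)$, whence $r\le\alpha$.

The same expansion gives $a(n)=\sum_{j=1}^r\binom njg^{(j)}_{[j]}(\one)$, a polynomial. Since $r\ge1$, there is no exception for $\alpha<1$. For $1\le\alpha<2$ an exception has $r=1$, which means that $\norm{x}^\alpha=a(1)\sum_j|x_j|^\alpha$. \QED

\textsc{Proof of Lemma} \ref{smith}. $i)$ Let $\mathcal P$ and $\widetilde{\mathcal P}$ be the families of non-empty subsets of $[m]$ of even and of odd size, respectively. In each family the sizes add up to $c=m2^{m-2}$. Put $A=(|\mathcal P|/c)^{1/\alpha}\one_I$ with $I$ uniform on $\mathcal P$, and define $\widetilde A$ from $\widetilde{\mathcal P}$ in the same way. Then $\sum_j\E{A_j^\alpha}=\sum_j\E{\widetilde A_j^\alpha}=1$, so the margins are standard. For real-valued $\alpha$-homogeneous $G$,
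\begin{equation}\label{par}
\E{G(A)}-\E{G(\widetilde A)}=\frac1c\sum_{I\subset[m]}(-1)^{|I|}G(\one_I).
\end{equation}
This vanishes if $G$ does not depend on one of its coordinates, but not if $G(a)=\min_ja_j^\alpha$.

The value of $B^w\vk L_a$ at a given site depends on at most one coordinate of $a$. So for fixed $w$, weights and sites, an interaction $g_J$ with $|J|<m$ produces a function of fewer than $m$ coordinates of $a$. Now \eqref{par} and \eqref{mix}, applied to positive and negative parts, give $g$-equivalence whenever $\ord(g)<m$.

Next take $H(f)=\min_{j\le m}f_1(jv)^\alpha$. A ball of radius one contains at most one of the points $jv$. Hence $H(B^w\vk L_{\one_I})=0$ for $I\ne[m]$, while $\int H(B^w\vk L_{\one})dw>0$. Thus $\E{H(\vk Z_A)}\ne\E{H(\vk Z_{\widetilde A})}$. The minimum is a linear combination of maxima over subsets, so by \eqref{fidi} the margins at the sites $(1,jv)$, $j\le m$, differ.

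$ii)$ For $n\ge2$ put $\beta_{nj}=\alpha/n+\mathrm i4^n$ for $j<n$ and $\beta_{nn}=\alpha/n-\mathrm i(n-1)4^n$. These numbers add up to $\alpha$. Define
\[
g^{(n)}(x)=\re\prod_{j=1}^nx_j^{\beta_{nj}},
\]
with value zero if some $x_j=0$. Then $g^{(n)}\in\GG_{\alpha/n}$ and $\ord(g^{(n)})=n$. Let $\mathcal B$ be the set of all sums $\sum_{j\in I}\beta_{nj}$ with $n\ge2$ and $\emptyset\ne I\subsetneq[n]$, together with their conjugates. Each $n$ contributes at most $2^{n+1}$ points, all of modulus at least $4^n$. Hence $\sum_{\beta\in\mathcal B}1/|\beta|<\infty$, and
\[
\Phi(\zeta)=\zeta(\zeta-\alpha)e^{\zeta^2}\prod_{\beta\in\mathcal B}(1-\zeta/\beta),\qquad\zeta\in\mathbb C,
\]
is a non-zero entire function that is real on $\R$. The infinite product is bounded by $e^{c|\zeta|}$ for some $c$, so $\Phi$ has Gaussian decay in every vertical strip. By Fourier inversion and a shift of the contour, $\Phi(\zeta)=\int e^{\zeta y}\phi(y)dy$ for a real $\phi\ne0$ with all exponential moments.

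Since $\Phi(0)=0$, the functions $\phi_+$ and $\phi_-$ have the same integral. Let $Y$ and $\widetilde Y$ have densities proportional to $\phi_+$ and $\phi_-$. Their laws differ, but $\E{e^{\beta Y}}=\E{e^{\beta\widetilde Y}}$ for all $\beta\in\mathcal B\cup\{0,\alpha\}$. Put $A=(1,e^Y)$ and $\widetilde A=(1,e^{\widetilde Y})$. For fixed $w$, weights and sites, the value of $g^{(n)}$ on $B^w\vk L_{(1,e^y)}$ is $\re(be^{\beta y})$ for some $b\in\mathbb C$ and $\beta\in\mathcal B\cup\{0,\alpha\}$ that do not depend on $y$. By \eqref{mix} the two spectral processes are $g^{(n)}$-equivalent.

For a Borel set $D\subset(0,\infty)$, consider $H(f)=f_1(0)^\alpha\ind{f_1(0)>0,\ f_1(v)/f_1(0)\in D}$. Formula \eqref{mix} gives $\E{H(\vk Z_A)}=\pk{e^Y\in D}$, and likewise for $\widetilde A$. So \eqref{all} fails, and the laws of the max-stable processes differ by Remark~\ref{rem} i). \QED

\end{document}
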